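# The Max $K$-Armed Bandit: Sharp PAC Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Max $K$-Armed Bandit problem, an agent must find, with probability $1-\delta$, a single reward within $\epsilon$ of the largest that any arm can produce. Each arm is known to put mass at least $Ax^\beta$ within distance $x$ of its maximum. The bounds of David and Shimkin for this problem differ by a logarithmic factor, and their lower bound requires $\beta\le1$. We close this gap for every $\beta>0$, including the leading constant. For any given maximal rewards, the minimax sample complexity is of order $H(\ln(1/\delta)+\mathrm{Ent})$, where $H$ is an explicit sum over the arms and $\mathrm{Ent}$ is an entropy of their gaps. Its ratio to this expression is $1-\delta+o(1)$ as $\ln(1/\delta)+\mathrm{Ent}\to\infty$, uniformly in the number of arms, the gaps and $\epsilon$. We also show that the David–Shimkin lower bound holds on every instance, up to a constant, if and only if $\beta<2$.

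## 1 Introduction

Pure exploration in a stochastic bandit usually aims at the arm with the largest mean. In the Max $K$-Armed Bandit problem the aim is one large observation. We study its PAC version: the agent should stop after as few samples as possible, and its best sample should be $\epsilon$-close to the highest attainable reward with probability greater than $1-\delta$.

The problem goes back to Cicirello and Smith [1] and Streeter and Smith [2]. Regret versions are studied in [3, 4]. The PAC model used here is due to David and Shimkin [5]. Let $H$ be the sum over the arms of the reciprocal tail mass at the arm's gap (Section 2 gives the exact definition). Their bounds have the orders

$$H\ln\frac1\delta\ \lesssim\ E[T]\ \lesssim\ H\left(\ln\frac1\delta+6\ln\Big(|K|\Big(1+\frac{\ln(1/\delta)}{A\epsilon^\beta}\Big)\Big)\right),$$

where the lower bound omits one optimal arm from $H$ and requires $\beta\le1$. Their later paper [6] extends these bounds to general tail functions, assumed concave for the lower bound. To our knowledge these are the best results for this model. Three questions are left open in [5]:

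- Can the extra logarithm be reduced to a double logarithm, or removed?
- Does the lower bound hold for $\beta>1$?
- Can one algorithm exploit the gaps and also compete with sampling arms at random?

We show that the extra logarithm should be replaced by a gap entropy, which is at most $\ln\ln|K|+O(1)$ and can be that large. Theorems 1 and 3 give lower and upper bounds with the same leading constant. In particular, an algorithm that knows nothing about the gaps is within a constant factor of the minimax value for all $\delta\le1/2$, and this factor tends to $1$ as $\delta\to0$, uniformly over all instances. Theorem 2 answers the second question, and Proposition 2 answers the third to first order.

Gap entropy was introduced for best-mean identification by Chen and Li [8]. After progress by Chen, Li and Qiao [9], their conjecture was proved by Aronow, Kallus and Lopatto [10] and by Yao, Zhao and Zhou [11]. Those characterizations concern Gaussian means and hold up to constant factors. We borrow several ideas from this work:

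- disjoint windows of sample counts [9], and a change of two arms that yields a common reference law [10, 11];
- error allowances proportional to sampling effort, and the fact that finishing on a small budget requires many simultaneous errors [9–11];
- interleaving copies of an algorithm to control its expected cost [7].

Confidence levels that depend on the sample counts of all arms also appear in Lattimore's work on regret [12].

Two further ingredients give the sharp constant. In the lower bound, we average the change of the second arm over many arms, which makes that change almost free. In the upper bound, we use an index rule whose confidence level depends on the rank of an arm's sample count.

Section 2 defines the model. Section 3 states the lower bounds, and Section 4 presents and analyzes the algorithms. Section 5 treats the unified-arm model and gives examples, and Section 6 concludes. The lower bounds are proved in the appendices.

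## 2 Model Definition

There is a finite set $K$ of arms. Arm $k$ yields i.i.d. rewards with law $F_k$, whose support has a finite maximum $\mu_k^*$. Put $\mu^*=\max_k\mu_k^*$, and let $k^*$ be an arm that attains it. We use the assumption of [5].

**Assumption 1.** There are known constants $A,\beta,\epsilon_0>0$ such that a reward $X$ from any arm $k$ satisfies $P(X>\mu_k^*-x)\ge Ax^\beta$ for $0<x\le\epsilon_0$.

A law with this property is *admissible*, and an *instance* is a family $(F_k)_{k\in K}$ of admissible laws. An algorithm, possibly randomized, takes $T_k$ samples from arm $k$, with $T=\sum_kT_k<\infty$ almost surely. It returns the largest observed reward $V$. It is *$(\epsilon,\delta)$-correct* if $P(V>\mu^*-\epsilon)>1-\delta$ on every instance.

Throughout, $0<\epsilon\le\epsilon_0$, $0<\delta\le1/2$ and $g:=A\epsilon_0^\beta\le1/2$. (The lower bound of [5] assumes $g\le1/4$.) The letters $c,C$ denote positive constants that depend only on $\beta$. Unless they carry a subscript, they may change from line to line.

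For $x\ge0$ define

$$G(x)=A\min(x,\epsilon_0)^\beta,\qquad \lambda(x)=-\ln(1-G(x)).$$

Admissibility is equivalent to

$$P(\mu_k^*-X\ge x)\le e^{-\lambda(x)}\quad\text{for all }x\ge0.\tag{1}$$

We have $G\le\lambda\le G/(1-G)\le2G$. Hence $x\lambda'(x)/\lambda(x)\in[\beta,2\beta]$ on $(0,\epsilon_0)$, and for $s\ge1$,

$$\lambda(sx)\le\min(s^{2\beta},2s^\beta)\lambda(x),\qquad \lambda(sx)\ge s^\beta\lambda(x)\ \text{ if }sx\le\epsilon_0.\tag{2}$$

We regard the rewards of each arm as an infinite sequence drawn in advance. Let $V_{k,n}$ be the largest of the first $n$ rewards of arm $k$. By (1),

$$P\big(\lambda(\mu_k^*-V_{k,n})\ge\rho\big)\le e^{-n\rho}\qquad(\rho>0).\tag{3}$$

The bounds are expressed through

$$d_k=\mu^*-\mu_k^*+\epsilon,\qquad h_k=\frac1{\lambda(d_k)},\qquad h_*=\frac1{\lambda(\epsilon)},\qquad H=\sum_{k\in K}h_k.$$

Note that $1<h_k\le h_*\le H$. *Level* $j\ge0$ consists of the arms with $2^j\le h_k<2^{j+1}$. Let $H_j$ be the sum of $h_k$ over level $j$, let $p_j=H_j/H$, and set

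$$\mathrm{Ent}=\sum_{j:\,p_j>0}p_j\ln\frac1{p_j},\qquad \ell=\ln\frac1\delta,\qquad \Psi=\ell+\mathrm{Ent}.$$

These quantities depend on the instance only through its maximal rewards.

## 3 Lower Bounds

The first bound identifies the cost of the hardest instance with given maximal rewards.

**Theorem 1.** *For every $\beta>0$ and every vector $(\mu_k^*)_{k\in K}$, there is an instance with these maximal rewards on which every $(\epsilon,\delta)$-correct algorithm satisfies*

$$E[T]\ge H\max\big\{\ell,\ (1-\delta)\Psi-C\ln(2+\Psi)\big\},$$

*where $E[T]$ is averaged over all relabelings of the arms.*

Roughly, ruling out an arm of level $j$ with error probability $\delta_j$ takes $h_k\ln(1/\delta_j)$ samples. An optimal arm can imitate any level, so the $\delta_j$ must sum to about $\delta$. The best choice is $\delta_j=\delta p_j$, which costs $H\Psi$. This is the allocation heuristic of [8]. The proof of Theorem 1 is in Appendix A.

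The lower bound of [5] holds on *every* instance. Our second result determines the order of the best bound of that kind, for all $\beta$. For $d>0$ put $\tau=\min(d/\epsilon_0,1)$ and

$$\Gamma(d)=\begin{cases}g\tau^\beta=G(d),&\beta<2,\\ g\tau^2\ln(e/\tau),&\beta=2,\\ g\tau^2,&\beta>2.\end{cases}$$

**Theorem 2.** *(a) On every instance, every $(\epsilon,\delta)$-correct algorithm satisfies*

$$E[T]\ge c\,\ell\sum_{k\in K}\frac1{\Gamma(d_k)}.$$

*For $\beta\le1$, the factor $c$ may be replaced by $1-g$.*

*(b) Let $\beta\ge2$. For every vector of maximal rewards there is an instance with these maxima such that, for every $\delta$, some $(\epsilon,\delta)$-correct algorithm satisfies on this instance*

$$E[T]\le C\ell\sum_{k\in K}\frac1{\Gamma(d_k)}+Ch_*.$$

Part (a) strengthens Theorem 1 of [5] for $\beta\le1$, and extends it up to a constant to all $\beta<2$. For $\beta\ge2$ that theorem fails with any constant. To see this, take two arms with equal maxima in (b), let $\delta\to0$, and note that $G(\epsilon)/\Gamma(\epsilon)\to0$ as $\epsilon\to0$. In particular, Theorem 1 cannot in general hold on every instance.

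The exponent $2$ is also the classical boundary between irregular and regular endpoint estimation; see [13]. Theorem 2 is proved in Appendix B.

## 4 Algorithms

Algorithm 1 is an index rule whose cost is controlled with high probability. Algorithm 2 combines copies of it to control the expected cost.

### 4.1 Rank-Based Confidence Bound

Like the Max-CB algorithm of [5], the rule samples the arm with the largest upper confidence bound on its maximum. The difference is in the confidence level, which is lower for an arm when many other arms have been sampled at least as often.

Write $\lambda^{-1}(\rho)=\inf\{x\ge0:\lambda(x)\ge\rho\}$, with $\inf\emptyset=\infty$.

> **Algorithm 1 (Rank-CB).** Parameters: $\eta\in(0,1]$ and $a\ge2$.
>
> 1. Sample each arm once.
> 2. Let $n_k$ be the number of samples from arm $k$, and $V_k$ the largest of them. Let $V=\max_kV_k$. Let the *budget* $B$ be the smallest number $2^ih_*$, $i=0,1,\dots$, that is at least $\sum_kn_k$.
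> 3. For each arm compute the *rank* $R_k=|\{i:n_i\ge n_k\}|$ and
> $$z_k=a+\ln\frac{B}{n_kR_k},\qquad \rho_k=\frac{(1+\eta)^3z_k}{n_k},\qquad U_k=V_k+\lambda^{-1}(\rho_k).$$
> 4. If $\max_kU_k\le V+\epsilon$, stop. Otherwise sample an arm with the largest $U_k$ and go to step 2.

**Proposition 1.** *If $C_0=C_0(\beta)$ is large enough and $a\ge C_0\eta^{-2\beta-2}$, then on every instance:*

*(i) Algorithm 1 stops with $V\le\mu^*-\epsilon$ with probability at most $Ce^{-a}/\eta$.*

*(ii) With probability at least $1-\eta^2/8$, it stops within $(1+C\eta)H(a+\mathrm{Ent})$ samples.*

*The constants $C$ do not depend on $C_0$.*

The confidence levels depend on the data, so a union bound does not apply directly. We first bound the ranks by a deterministic function. We then construct a good event, and finally count the samples taken on that event.

**Proof.** Since $n_kR_k\le B$, we always have $z_k\ge a$. Also, for $x\ge0$,

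$$U_k\le V_k+x\iff\lambda(x)\ge\rho_k.\tag{4}$$

Put $y_k=n_k/z_k=(1+\eta)^3/\rho_k$. A *round* is one execution of steps 2–4. Call a round *regular* if $\max_kU_k>\mu^*$ in all earlier rounds.

*Step 1: a bound on the ranks.* Let $N(y)=|\{i:h_i\ge y\}|$ and $C_1=32\cdot4^\beta$. We claim that in a regular round

$$R_k\le2N(y_k/C_1)\quad\text{for every }k.\tag{5}$$

An arm $i$ chosen in an earlier round had $U_i>\max(\mu^*,V_i+\epsilon)\ge V_i+d_i/2$. By (4) and (2), in that round

$$y_i<8\cdot4^\beta h_i.\tag{6}$$

Let $n=n_k$ and $R=R_k$. If $n=1$, then $y_k\le1$, so $N(y_k/C_1)=|K|$ and (5) holds.

If $n\ge2$, order the $R$ arms having at least $n$ samples by the time of their $n$th sample. Just before that sample, the $r$th of them had count $n-1\ge n/2$ and rank at least $r$. Budgets do not decrease, so for $r\ge R/2$ its $z$-value at that time was at most $z_k+\ln4\le2z_k$. Its $y$-value was therefore at least $y_k/4$. By (6), at least $R/2$ arms have $h_i\ge y_k/C_1$, which proves (5).

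*Step 2: accurate arms.* Call arm $k$ *accurate* in a round if $\lambda(\mu_k^*-V_k)<\rho_k/(1+\eta)$. By (4), an accurate arm has $U_k>\mu_k^*$. Moreover, for some $c_1>0$,

$$k\text{ accurate and }U_k\le\mu^*+\epsilon\quad\Longrightarrow\quad n_k\ge c_1\eta^\beta a\,h_k\ge h_k.\tag{7}$$

Indeed, with $D=\mu_k^*-V_k$, the hypotheses give $\lambda(D+d_k)\ge\rho_k>(1+\eta)\lambda(D)$. By (2),

$$\frac{D}{D+d_k}<(1+\eta)^{-1/(2\beta)}\le1-c\eta.$$

Thus $D+d_k\le d_k/(c\eta)$, and (2) gives $\rho_k\le C\eta^{-\beta}/h_k$. Since $n_k\ge a/\rho_k$, (7) follows when $C_0$ is large.

Let $\mathcal Y=\{(1+\eta)^i:i\in\mathbb Z\}$ and $\pi(y)=4yN(y/C_1)$. Summing a geometric series for each arm gives, for $0<\bar y\le\infty$,

$$\sum_{y\in\mathcal Y,\ y\le\bar y}\pi(y)\le\frac{8C_1}\eta\sum_k\min(\bar y,h_k).\tag{8}$$

For $y\in\mathcal Y$ and a possible budget $B$, let $\mathcal B_k(y,B)$ be the event that some $n\ge1$ satisfies

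$$(1+\eta)n\ge y\Big(a+\ln\frac B{\pi(y)}\Big)\quad\text{and}\quad\lambda(\mu_k^*-V_{k,n})\ge\frac{1+\eta}y.$$

The event is taken to be empty if $\pi(y)=0$. It depends only on the reward sequence of arm $k$. By monotonicity of $V_{k,n}$, it suffices to consider the least $n$ that satisfies the first inequality. Hence (3) gives

$$P(\mathcal B_k(y,B))\le e^{-a}\pi(y)/B.\tag{9}$$

Consider a regular round with budget $B$, and choose $y\in\mathcal Y$ with $y\le y_k<(1+\eta)y$. By (5), $y_kR_k\le\pi(y)$. Since $z_k\ge\eta^{-2}$, we have $\ln z_k\le\eta z_k$, and so

$$(1+\eta)z_k\ge z_k+\ln z_k=a+\ln\frac B{y_kR_k}\ge a+\ln\frac B{\pi(y)}.$$

Also $n_k\ge yz_k$ and $(1+\eta)/y<\rho_k/(1+\eta)$. Therefore, for this $y$,

$$\text{arm }k\text{ is accurate unless }\mathcal B_k(y,B)\text{ occurs.}\tag{10}$$

*Step 3: the good event.* Put $q=16C_1e^{-a}/\eta$. For large $C_0$ we have $e^2q\le1/2$. We define a failure event $\mathcal F_B$ for each $B=2^ih_*$.

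If $2B\ge H$, let $\mathcal F_B=\bigcup_{y\in\mathcal Y}\mathcal B_{k^*}(y,B)$. By (8) and (9), $P(\mathcal F_B)\le qH/(2B)$. These probabilities sum to at most $2q$.

If $2B<H$, choose $\bar y$ so that the weights $v_k=\min(\bar y,h_k)$ sum to $2B$. Let $\xi_k$ be the indicator of $\bigcup_{y\le\bar y}\mathcal B_k(y,B)$, and let

$$\mathcal F_B=\Big\{\sum_kv_k\xi_k\ge B\Big\}.$$

The $\xi_k$ are independent, and $E[\xi_k]\le q$ by (8) and (9). As $v_k\le h_*$, convexity gives $E[q^{-v_k\xi_k/h_*}]\le1+v_k/h_*$. By Markov's inequality, $P(\mathcal F_B)\le(e^2q)^{B/h_*}$. These probabilities sum to at most $2e^2q$.

Thus the event $\Omega$ that no $\mathcal F_B$ occurs has probability at least $1-17q$.

*Step 4: correctness.* On $\Omega$, consider a regular round with $\max_kU_k\le\mu^*+\epsilon$. We show that $k^*$ is accurate in this round.

Suppose that its budget satisfies $2B<H$, and take an arm with $\xi_k=0$. If $y_k>\bar y$, then $n_k\ge y_k\ge v_k$. Otherwise the arm is accurate by (10), and $n_k\ge h_k\ge v_k$ by (7). Hence

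$$\sum_kn_k\ge\sum_kv_k(1-\xi_k)>B,$$

which contradicts the definition of $B$. So $2B\ge H$, and (10) shows that $k^*$ is accurate.

It follows that $\max_kU_k>\mu^*$ in every regular round. By induction, all rounds are regular on $\Omega$. At termination, $V+\epsilon\ge\max_kU_k>\mu^*$. This proves (i).

*Step 5: the chosen arms.* Let $\Omega'$ be the event that one of the first $\lceil c_1\eta^\beta ah_*\rceil$ rewards of $k^*$ exceeds $\mu^*-\eta\epsilon/2$. By (1) and (2), it fails with probability at most $\exp(-c\eta^{2\beta}a)$. So $P(\Omega\cap\Omega')\ge1-\eta^2/8$ for large $C_0$. We work on this event from now on.

An arm chosen in step 4 has $U_k>\mu^*+\epsilon-\eta\epsilon/2$. This is clear if $U_k>\mu^*+\epsilon$. Otherwise $k^*$ is accurate, so (7) gives $V>\mu^*-\eta\epsilon/2$, and we use $U_k>V+\epsilon$.

Consequently $U_k>V_k+d_k/(1+\eta)$. By (4) and (2), the chosen arm satisfies

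$$n_k<\kappa h_kz_k,\qquad\kappa=(1+\eta)^{3+2\beta}.\tag{11}$$

*Step 6: counting samples.* Suppose that the algorithm takes at least $t$ samples, and consider the first $t$. All budgets up to then are at most $\bar B=\max(H,2t)$. For a nonempty level $j$ put

$$\alpha_j=a+\ln(\bar B/H_j),\qquad w_j=\kappa2^j\alpha_j.$$

Call a sample from an arm $k$ of level $j$ an *excess* sample if the arm already has $n\ge\kappa h_k\alpha_j$ samples. Arm $k$ has at most $\kappa h_k\alpha_j+1$ other samples.

Consider an excess sample taken at count $n$ and rank $R$. By (11),

$$\ln\frac{H_j}{nR}\ge z_k-\alpha_j>\frac n{\kappa h_k}-\alpha_j\ge\alpha_j\max\Big(0,\frac n{2w_j}-1\Big)\ge\frac n{2w_j}-1.$$

Since $n\ge w_j$, this yields $R\le(H_j/w_j)e^{1-n/(2w_j)}$. The $r$th excess sample taken in level $j$ at count $n$ has rank at least $r$. So the number of excess samples in level $j$ is at most

$$\sum_{n\ge1}\frac{H_j}{w_j}e^{1-n/(2w_j)}\le2eH_j.$$

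Summing over the levels and using $|K|\le H$, we obtain

$$\frac tH\le\kappa\Big(M+\ln\max\Big(1,\frac{2t}H\Big)\Big)+7,\qquad M=a+\mathrm{Ent}.$$

Using $\ln x\le\sqrt x$, this implies first $t/H\le CM$, and then $t/H\le\kappa M+C\sqrt M$. As $M\ge\eta^{-2}$, we conclude that $t\le(1+C\eta)HM$. This proves (ii). ∎

### 4.2 Interleaved Copies

Algorithm 1 may be slow outside its good event. Following the parallel simulation idea of [7], we run backup copies at geometrically decreasing speeds.

> **Algorithm 2 (Interleaved Rank-CB).** Parameter: $\eta\in(0,1]$. Set $m=\lceil1/\eta\rceil+1$.
>
> 1. With probability $(1-\eta)\delta$, take one sample and stop.
> 2. Otherwise, for $i=0,1,\dots$, let copy $i$ be Algorithm 1 with parameters $\eta$ and $a_i=\ell+C_0\eta^{-2\beta-2}+i$. Each copy uses only its own samples.
> 3. At time $s=1,2,\dots$, let copy $i$ take one sample, where $m^i$ is the largest power of $m$ that divides $s$. Stop as soon as some copy stops.

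Step 1 serves only to obtain the exact factor $1-\delta$ when $\delta$ is not small.

**Theorem 3.** *For $C_0$ large enough and every $\eta\in(0,1]$, Algorithm 2 is $(\epsilon,\delta)$-correct, and on every instance*

$$E[T]\le(1-\delta+C\eta)H\Psi+C\eta^{-2\beta-2}H.$$

To compare this with Theorem 1, fix the maximal rewards and let $T^*=\inf\sup E[T]$. The supremum is over all instances with these maxima, in any order. The infimum is over all $(\epsilon,\delta)$-correct algorithms, including those designed for these particular maxima.

**Corollary 1.** *We have $cH\Psi\le T^*\le CH\Psi$ and*

$$\left|\frac{T^*}{H\Psi}-(1-\delta)\right|\le C\Psi^{-1/(2\beta+3)}.$$

*With $\eta_\delta=(1+\ell)^{-1/(2\beta+3)}$, which does not depend on the instance, Algorithm 2 satisfies $E[T]\le(1+C\eta_\delta)T^*$ on every instance.*

**Proof.** For the upper bounds on $T^*$, apply Theorem 3 with $\eta=\min(1,\Psi^{-1/(2\beta+3)})$. The lower bounds follow from Theorem 1. To get $T^*\ge cH\Psi$, use its second term when $\Psi$ is large, and $\ell\ge\ln2$ otherwise.

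For $\eta=\eta_\delta$ we have $\eta^{-2\beta-2}=\eta(1+\ell)\le3\eta\Psi$, so

$$E[T]\le(1+C\eta_\delta)H\Psi.\tag{12}$$

Since $\delta\le C\eta_\delta$ and $\Psi\ge\ell$, we also have $T^*\ge\max(c,1-C\eta_\delta)H\Psi$. The last claim follows. ∎

**Proof of Theorem 3.** By Proposition 1(i), the probability that some copy would stop with an incorrect value is at most $\sum_iCe^{-a_i}/\eta$. This is less than $\eta\delta$ for large $C_0$. Together with step 1, the error probability is less than $\delta$.

Let $t_i=(1+C\eta)H(a_i+\mathrm{Ent})$ be the bound of Proposition 1(ii) for copy $i$. Then $t_i\le(1+i)t_0$. Let $I$ be the least $i$ such that copy $i$, run by itself, stops within $t_i$ samples. The copies are independent, so $P(I\ge i)\le(\eta^2/8)^i$.

Copy $i$ takes its $n$th sample by time $m^in\cdot m/(m-1)\le(1+\eta)m^in$, and $m\le3/\eta$. The expected duration of step 3 is therefore at most

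$$(1+\eta)t_0\sum_{i\ge0}(1+i)(3\eta/8)^i\le(1+C\eta)H(a_0+\mathrm{Ent}).$$

In particular, the algorithm stops almost surely. Step 3 is reached with probability $1-\delta+\eta\delta$, and step 1 costs at most one sample. Since $a_0+\mathrm{Ent}=\Psi+C_0\eta^{-2\beta-2}$, the bound follows. ∎

## 5 Comparison with the Unified-Arm Model

The unified-arm algorithm of [5] ignores the identities of the arms. It takes about $|K|\ell/(A\epsilon^\beta)$ samples from uniformly chosen arms, and it can outperform Max-CB when most arms are nearly optimal. Algorithm 2 has no such disadvantage to first order.

**Proposition 2.** *On every instance,*

$$\mathrm{Ent}\le\min\Big\{1+\ln(4+\log_2|K|),\ \ln\big(2+2\beta\log_2(\epsilon_0/\epsilon)\big)\Big\}.$$

*Moreover, Algorithm 2 with $\eta=\eta_\delta$ satisfies*

$$E[T]\le(1+C\eta_\delta)\frac{|K|\ell}{A\epsilon^\beta}.$$

**Proof.** Let $j_*$ be the level of $k^*$. An arm of level $j_*-i$ has $h_k\le2^{1-i}h_*$. Let $J$ be a random variable with $P(J=i)=p_{j_*-i}$, so that its entropy is $\mathrm{Ent}$. Then $P(J\ge i)\le|K|2^{1-i}$, and hence $E[J]\le3+\log_2|K|$. Comparison with the geometric law of the same mean gives $\mathrm{Ent}\le1+\ln(1+E[J])$. Also, by (2), at most $2+2\beta\log_2(\epsilon_0/\epsilon)$ levels are nonempty. This proves the first claim.

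Gibbs' inequality with weights $2^{-i-1}$ gives $\mathrm{Ent}\le E[J+1]\ln2$. Since $(i+1)2^{1-i}\le2$, we get $H\cdot\mathrm{Ent}\le2|K|h_*$. Thus $H\Psi\le|K|(\ell+2)/(A\epsilon^\beta)$, and the second claim follows from (12). ∎

**Example 1 (one level).** If all maxima are equal, then $\mathrm{Ent}=0$. Hence $T^*\sim|K|\ell/\lambda(\epsilon)$ as $\delta\to0$, uniformly in $|K|$ and $\epsilon$. No extra logarithm is needed.

**Example 2 (many levels).** For $i=0,\dots,n-1$, take $2^i$ arms with $h_k=2^{-i}h_*$, which is possible when $\epsilon$ is small enough. Then $|K|=2^n-1$, $H=nh_*$ and $\mathrm{Ent}=\ln n$. For fixed $\delta$ and $n\to\infty$,

$$T^*\sim(1-\delta)H\ln\ln|K|.$$

Here the lower bound of [5] is $O(H)$, and its upper bound is at least $6H\ln|K|$. So the double logarithm conjectured in [5] is both attainable and, in general, necessary.

## 6 Conclusion

For given maximal rewards, the minimax PAC sample complexity of the Max $K$-Armed Bandit is $(1-\delta)H(\ln(1/\delta)+\mathrm{Ent})$ to first order, for every tail exponent. A lower bound of order $H\ln(1/\delta)$ holds on every individual instance exactly when $\beta<2$.

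The second-order term remains open: the remainder is logarithmic in $\Psi$ in our lower bound, and a fractional power of $\Psi$ in our upper bound. For $\beta\ge2$, it would also be useful to obtain the savings of Theorem 2(b) with an algorithm that is not tailored to the instance.

## Appendix A: Proof of Theorem 1

We begin with the standard change of measure (compare [14]). Let $Q$ be an admissible law with maximum $\mu^*+\epsilon$, and let $P^k$ be the law of the experiment in which $F_k$ is replaced by $Q$. The event $\{V\le\mu^*\}$ has probability one under $P$ and is an error under $P^k$.

Let $f$ be the density with respect to $F_k$ of the absolutely continuous part of $Q$, and let $X_{k,n}$ be the $n$th reward of arm $k$. When $E[T_k]$ and $\mathrm{KL}(F_k\|Q)$ are finite, Jensen's inequality and Wald's identity give

$$\delta>P^k(V\le\mu^*)\ge E\Big[\prod_{n\le T_k}f(X_{k,n})\Big]\ge e^{-E[T_k]\,\mathrm{KL}(F_k\|Q)}.$$

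Hence in all cases

$$E[T_k]\ge\ell/\mathrm{KL}(F_k\|Q).\tag{13}$$

Write $\langle x\rangle$ for the point mass at $x$. If $F_k=\langle\mu_k^*\rangle$, then $Q=(1-G(d_k))F_k+G(d_k)\langle\mu^*+\epsilon\rangle$ is admissible and $\mathrm{KL}(F_k\|Q)=\lambda(d_k)$. Thus, whatever the other arms are,

$$E[T_k]\ge h_k\ell\quad\text{for every deterministic arm }k.\tag{14}$$

Taking all arms deterministic gives the bound $H\ell$. It remains to construct an instance for the second bound; the theorem then follows by choosing the better of the two instances.

We precede the algorithm by a uniformly random relabeling. The resulting algorithm is correct and symmetric in the labels, and its expected cost is the average in the theorem.

**Step 1: grouping the arms.** Assign each nonempty level $j$, with its arms, to *band* $b=\lfloor\ln(1/p_j)\rfloor$. Band $b$ has at most $e^{b+1}$ levels, each with $H_j\le e^{-b}H$. For this band define

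$$L=\ell+b+4,\qquad m=\big\lceil(2+1/\beta)L^{1+2/\beta}\big\rceil,\qquad s=\ln(m^4L^7)\le C\ln L.$$

We suppress the dependence of $L,m,s$ on $b$. Give each arm $k$ of the band the target

$$t_k=h_k\big((1-\delta)(\ell+b)-s\big).$$

The $p_j$-weighted mean of $b$ lies in $[\mathrm{Ent}-1,\mathrm{Ent}]$. By Jensen's inequality, $\sum_kt_k\ge H((1-\delta)\Psi-C\ln(2+\Psi))$. It therefore suffices to prove

$$\sum_k\big(t_k-E[T_k]\big)\le CH.\tag{15}$$

Within band $b$, partition the arms with $d_k\le\epsilon_0$ into *cells* according to the integer $\lfloor m\log_2h_k\rfloor$. Each cell lies in one level, and each level has at most $m$ cells. Call a cell *active* if $b\ge s$ and it contains at least $e^{4L}$ arms.

**Step 2: arms outside the active cells.** Make these arms deterministic. By (14), such an arm has $t_k-E[T_k]\le bh_k$, and this difference is nonpositive if $b<s$.

The arms with $d_k>\epsilon_0$ all lie in one level $j$. They contribute at most $Hp_j\ln(1/p_j)\le H$ to (15).

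In a band with $b\ge s$, the sum of $h_k$ over the inactive cells of level $j$ is at most $\min(e^{-b}H,\ me^{4L}2^{j+1})$. Nonempty levels have $2^j\le H$, so the first entry is the smaller one for at most $CL$ levels. The remaining terms form a geometric series. The sum over the band is thus at most $CLe^{-b}H$. Since $e^{-b}\le L^{-7}$, these arms contribute at most $CL^{-5}H$ to (15). Summing over $b$ gives at most $CH$.

**Step 3: the laws of the active arms.** Divide the active cells of band $b$ into $m^2$ *classes*, according to $\lfloor m\log_2h_k\rfloor$ modulo $m^2$. Fix a nonempty class, and list its cells $S_1,\dots,S_r$ in order of increasing gaps. They lie in distinct levels, so $r\le e^{b+1}$. Put

$$x_u=\max_{k\in S_u}d_k,\qquad\Lambda_u=\lambda(x_1)+\dots+\lambda(x_u).$$

Since $m\ge2L$ and $L\ge4$, we have $\lambda(x_{u+1})/\lambda(x_u)\ge2^{m-1}\ge2L^2$. Hence $\Lambda_u\le(1+L^{-2})\lambda(x_u)$. For $k\in S_u$ we also have $1\le h_k\lambda(x_u)\le2^{1/m}$. It follows that

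$$\Lambda_{u+1}\ge L^2\Lambda_u,\qquad1\le h_k\Lambda_u\le1+1/L\quad(k\in S_u).\tag{16}$$

Call $D=\mu^*+\epsilon-X$ the *depth* of a reward $X$. Let $Q$ be the law under which $D$ takes values in $\{0,x_1,\dots,x_r\}$ and

$$Q(D\ge x_u)=e^{-\Lambda_u},\qquad u=1,\dots,r.$$

It has maximum $\mu^*+\epsilon$, and it satisfies (1) because $\Lambda_u\ge\lambda(x_u)$. For $k\in S_u$ define

$$\theta_k=\lambda(x_u-d_k),\qquad F_k=e^{-\theta_k}\,Q(\cdot\mid D\ge x_u)+(1-e^{-\theta_k})\langle\mu_k^*\rangle.$$

This law has maximum $\mu_k^*$. To check (1), let $x>0$.

- If $d_k+x\le x_u$, then $F_k(D\ge d_k+x)=e^{-\theta_k}\le e^{-\lambda(x)}$.
- If $x_{v-1}<d_k+x\le x_v$ with $v>u$, this probability is at most $e^{\Lambda_u-\Lambda_v}\le e^{-\lambda(x_v)}\le e^{-\lambda(x)}$.
- If $d_k+x>x_r$, it is zero.

Carrying out this construction for every class of every band defines the instance. It does not depend on the algorithm.

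By (2), $(x_u/d_k)^\beta\le2^{1/m}$, and so $1-d_k/x_u\le1/(\beta m)$. Applying (2) again gives

$$\theta_k\le(\beta m)^{-\beta}\lambda(x_u)\le L^{-2}\Lambda_u.\tag{17}$$

Moreover, as measures restricted to $\{D\ge x_u\}$,

$$Q\le F_k=e^{\Lambda_u-\theta_k}Q\le e^{\Lambda_u}Q.\tag{18}$$

**Step 4: windows of sample counts.** Let $\gamma=\ell+b-s$, so that $0<\gamma\le L-4$. By (16), the windows

$$W_u=\Big(\frac1{L\Lambda_u},\ \frac\gamma{\Lambda_u}\Big],\qquad u=1,\dots,r,$$

are disjoint. For $k\in S_u$, let $\mathcal A_k$ be the event that $T_k\in W_u$ and all samples taken from arm $k$ have depth at least $x_u$.

If $T_k\le\gamma/\Lambda_u$ and $\mathcal A_k$ fails, one of two things happens.

- One of the first $\lfloor\gamma/\Lambda_u\rfloor$ rewards of arm $k$ has depth less than $x_u$. By (17), this has probability at most $1/L$.
- We have $T_k\le1/(L\Lambda_u)$, and all samples taken from arm $k$ have depth at least $x_u$. By (18), this has probability at most $e^{1/L}P^k(V\le\mu^*)\le\delta+1/L$.

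Therefore $P(T_k>\gamma/\Lambda_u)\ge1-\delta-2/L-P(\mathcal A_k)$. With (16), this yields

$$t_k-E[T_k]\le3h_k+Lh_kP(\mathcal A_k).\tag{19}$$

**Step 5: pairs of arms.** Fix $v$ and $k\in S_v$. The events

$$\mathcal E_u=\{V\le\mu^*,\ T_k\in W_u\},\qquad u<v,$$

are disjoint, and each is an error under $P^k$. Hence $\sum_{u<v}P^k(\mathcal E_u)<\delta$.

For $u<v$ and $i\in S_u$, put $\phi_i=F_i(D\ge x_v)$. By (18), $\phi_i\ge e^{-\Lambda_v}$. Define

$$M_i(n)=\phi_i^{-n}\,\mathbf 1\{\text{the first }n\text{ rewards of arm }i\text{ have depth at least }x_v\},$$

and let $M_i^*$ be the maximum of $M_i(n)$ over $0\le n\le\gamma/\Lambda_v$. Under $P^k$, the process $M_i$ is a nonnegative martingale with mean one, and $M_i^*\le e^\gamma$. The maximal inequality gives

$$E^k[M_i^*]\le1+\int_1^{e^\gamma}\frac{dx}x=1+\gamma.$$

We claim that

$$P(\mathcal A_i\cap\mathcal A_k)\le e^\gamma E^k[\mathbf 1_{\mathcal E_u}M_i^*].\tag{20}$$

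Let $P'$ be the law of the experiment in which arms $i$ and $k$ exchange their distributions. By symmetry, the left side of (20) is the $P'$-probability that all of the following hold:

- $\mathcal E_u$ occurs, and all samples from label $k$ have depth at least $x_u$;
- $T_i\in W_v$, and all samples from label $i$ have depth at least $x_v$.

We compare $P'$ with $P^k$ on such histories. Label $k$ has law $F_i$ under $P'$ and law $Q$ under $P^k$. By (18), it contributes at most $e^{\Lambda_uT_k}\le e^\gamma$ to the likelihood ratio. Label $i$ has law $F_k$ under $P'$ and law $F_i$ under $P^k$. On $\{D\ge x_v\}$ we have $F_k\le Q(\cdot\mid D\ge x_v)=F_i/\phi_i$, so this label contributes at most $M_i(T_i)\le M_i^*$. All other labels have the same law in both experiments. This proves (20).

We now average over $i$. Let $\bar M_u$ be the mean of $M_i^*$ over $i\in S_u$. These variables depend on different reward sequences, so they are independent under $P^k$. Thus $\bar M_u$ has variance at most $e^{2\gamma}/|S_u|\le e^{-2L}$, and

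$$E^k[\mathbf 1_{\mathcal E_u}\bar M_u]\le(1+\gamma)P^k(\mathcal E_u)+e^{-L}.$$

Put $Z_u=|S_u|^{-1}\sum_{i\in S_u}\mathbf 1_{\mathcal A_i}$. Since $re^{-L}\le\delta$, averaging (20) over $i\in S_u$ and summing over $u<v$ gives

$$\sum_{u<v}E[Z_u\mathbf 1_{\mathcal A_k}]\le e^\gamma(2+\gamma)\delta\le Le^{b-s}.$$

Averaging over $k\in S_v$ gives the same bound for $\sum_{u<v}E[Z_uZ_v]$.

**Step 6: summation.** Let $Z=\sum_uZ_u$. Since $Z_u\le1$, $b\ge s$ and $r\le e^{b+1}$,

$$E[Z^2]\le r+2rLe^{b-s}\le9Le^{2b-s}.$$

By the choice of $s$, this gives $E[Z]\le3e^bm^{-2}L^{-3}$. Each cell satisfies $|S_u|\max_{k\in S_u}h_k\le2e^{-b}H$. Therefore

$$L\sum_u\sum_{k\in S_u}h_kP(\mathcal A_k)\le2Le^{-b}H\,E[Z]\le\frac{6H}{m^2L^2}.$$

Summing over the $m^2$ classes and over all bands gives at most $6H\sum_{b\ge0}(b+4)^{-2}\le2H$. By (19), the active arms contribute at most $5H$ to (15). Together with Step 2, this proves (15). ∎

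## Appendix B: Proof of Theorem 2

**An extremal law.** Let $Y$ have density $A\beta y^{\beta-1}$ on $(0,\epsilon_0)$ and an atom of mass $1-g$ at $\epsilon_0$. By the quantile coupling, any admissible reward $X$ with maximum $\mu$ can be coupled with $Y$ so that

$$\min(\mu-X,\epsilon_0)\le Y.\tag{21}$$

For $0<d\le\epsilon_0$ define

$$f_d(y)=\begin{cases}(1+d/y)^{\beta-1},&0<y<\epsilon_0-d,\\[4pt] \dfrac{1-g}{1-G(\epsilon_0-d)},&y\ge\epsilon_0-d.\end{cases}$$

Direct integration gives

$$G(d)+E[f_d(Y)]=1,\qquad G(d)+E[f_d(Y);Y<y]=G(d+y)\quad(0\le y\le\epsilon_0-d).\tag{22}$$

Let $I(d)=-E[\ln f_d(Y)]$, $\psi(z)=z-1-\ln z$ and $\tau=d/\epsilon_0$. By (22), $I(d)=G(d)+E[\psi(f_d(Y))]$. The change of variable $s=y/d$ gives

$$I(d)=g\tau^\beta+\beta g\tau^\beta\int_0^{1/\tau-1}\psi\big((1+1/s)^{\beta-1}\big)s^{\beta-1}\,ds+R,$$

where $R$ is the contribution of $\{Y\ge\epsilon_0-d\}$. On that event $1/2\le f_d\le1$ and $1-f_d\le Cg\tau$. Hence $0\le R\le Cg^2\tau^2$.

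The integrand is nonnegative and integrable on $(0,1]$. For $s\ge1$ it is at most $Cs^{\beta-3}$, and it is at least $cs^{\beta-3}$ if $\beta\ne1$. Consequently

$$I(d)\le C\,\Gamma(d)\ \text{ for all }\beta>0,\qquad I(d)\ge c\,\Gamma(d)\ \text{ for }\beta\ge2.\tag{23}$$

For the second inequality, use the integral when $\tau\le1/4$ and the term $g\tau^\beta$ otherwise.

**Proof of (a).** Fix an arm $k$, put $d=\min(d_k,\epsilon_0)$, and couple its reward $X$ with $Y$ as in (21). Define

$$Q(\cdot)=G(d)\langle\mu^*+\epsilon\rangle+E[f_d(Y);X\in\cdot\,].$$

By (22), this is a probability law, and its maximum is $\mu^*+\epsilon$.

We check Assumption 1 for $Q$. For $x\le d$, the atom supplies the required mass. For $d<x\le\epsilon_0$ we have $d=d_k$, and $Y<x-d$ implies $X>\mu^*+\epsilon-x$. So (22) supplies the required mass.

The absolutely continuous part of $Q$ has density $E[f_d(Y)\mid X]$ with respect to $F_k$. Jensen's inequality and (23) give $\mathrm{KL}(F_k\|Q)\le I(d)\le C\Gamma(d_k)$. Now sum (13) over the arms.

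For $\beta\le1$ we use essentially the construction of [5]. Replace $f_d$ by the function $f$ that equals $1$ where $G(y)<g-G(d)$, and equals $(1-g)/(1-g+G(d))$ elsewhere. Then $G(d)+E[f(Y)]=1$. By subadditivity of $G$,

$$G(d)+E[f(Y);Y<y]\ge\min\big(g,G(d)+G(y)\big)\ge G(d+y),$$

so $Q$ is again admissible. Finally, $-E[\ln f(Y)]\le G(d)/(1-g)$, which gives the stated factor.

**Proof of (b).** Let arm $k$ have the law of $\mu_k^*-Y$. Fix the number $x_0=\mu^*+\epsilon/2$ and the label $k^*$ of this target instance. For arm $k$, put $d=\min(x_0-\mu_k^*,\epsilon_0)$ and

$$\varphi_k(x)=\begin{cases}0,&x<d,\\ 1/f_d(x-d),&x\ge d,\end{cases}$$

where $1/f_d(0)=0$ if $d<\epsilon_0$. Since $\beta\ge2$, the function $\varphi_k$ is nondecreasing. It is also constant on $[\epsilon_0,\infty)$ and at most $2$. Furthermore,

$$E[\varphi_k(Y)]=\int_d^{\epsilon_0}A\beta(x-d)^{\beta-1}dx+1-G(\epsilon_0-d)=1.$$

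By (21), $E[\varphi_k(x_0-X)]\le1$ for every admissible law whose maximum is at least $x_0$.

Consider the following procedure. For each arm $k$ in turn, sample it until the product of the values $\varphi_k(x_0-X)$ reaches $4/\delta$. Then sample arm $k^*$ until a reward exceeds $x_0-\epsilon$, and stop.

On an instance whose largest maximum is below $x_0$, any answer of this procedure is correct. On any other instance, some arm has maximum at least $x_0$, and its product is a nonnegative supermartingale that starts at one. The procedure then stops with probability at most $\delta/4$.

Alternate its steps with those of a second procedure, which takes $\lceil h_*\ln(4/\delta)\rceil$ samples from every arm. Stop when either procedure finishes. The second procedure errs with probability at most $\delta/4$ by (1). So the combined algorithm always stops and is $(\epsilon,\delta)$-correct.

On the target instance, the logarithm of the product for arm $k$ has increments with mean $I(d)$, each at most $\ln2$. By Wald's identity, it reaches the threshold after at most $\ln(8/\delta)/I(d)$ samples in expectation. Since $x_0-\mu_k^*\ge d_k/2$, (23) gives $I(d)\ge c\Gamma(d_k)$. The last stage takes $1/G(\epsilon/2)\le Ch_*$ samples in expectation. Alternation at most doubles the total, which proves (b). ∎
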